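\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Singleton Bound for Schemes in Finite Modular Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the Lattice Singleton Bound of Pai and Rajan. The original proof punctures a scheme one dimension at a time and tracks its minimum distance. We puncture once, and read off both the distributive case and the modular case from a single inequality between heights. The proof is valid in every finite modular lattice, geometric or not. We also show that the modular case of the bound is never attained when the minimum distance is at least two.
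\end{abstract}

\begin{IEEEkeywords}
Singleton bound, modular lattices, distributive lattices, subspace codes, puncturing.
\end{IEEEkeywords}

\section{Introduction}

In \cite{KoeKschi}, K\"otter and Kschischang use collections of subspaces of $\mathbb{F}_q^n$ as error correcting codes for random network coding. Subspaces form a modular lattice, while binary vectors, identified with their supports, form a distributive lattice. In both cases the coding metric comes from the height function of the lattice, so the two kinds of codes can be studied together \cite{Braun}. Pai and Rajan \cite{PaiRajan} call a code in a lattice a \emph{lattice scheme}. Their main theorem, the \emph{Lattice Singleton Bound} (LSB), concerns a scheme $C$ of minimum distance $d$ in a finite geometric modular lattice $L$ of height $n$. It asserts that
\[
|C| \leq |\{x \in L : x \leq w\}|
\]
for an element $w$ of height $n-\alpha_L$, where $\alpha_L=d-1$ if $L$ is distributive and $\alpha_L=\lfloor (d-2)/2\rfloor$ in general \cite[Theorem 6]{PaiRajan}.

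The proof in \cite{PaiRajan} is the only earlier proof of the full statement known to us. It follows the method used for constant dimension codes in \cite{KoeKschi} and for constant height codes in \cite{KendSch}. First, a `distance drop lemma' estimates the distance between $a\wedge w$ and $b\wedge w$ when $w$ has height $n-1$, by one height computation for distributive lattices and another for modular lattices. The lemma is then applied along a descending sequence of intervals, and the number of permissible steps is counted. We observe that the distances in a punctured scheme never have to be estimated. It is enough to examine two elements that become \emph{equal} after puncturing, and one inequality does this for both classes of lattices.

The ingredients of our proof are known. The puncturing map $x\mapsto x\wedge w$ is the one in \cite{PaiRajan}. Deleting $d-1$ co-ordinates at once and checking that no two codewords collide is the classical proof of the Singleton bound \cite{Singleton}, and our proof is its lattice version. The modular case can also be read as an instance of the principle that a code of minimum distance greater than $2R$ is no larger than a covering code of radius $R$. Chen \emph{et al.} \cite{Chen} use this principle to derive Singleton type bounds, and a covering estimate of the relevant kind for constant dimension codes appears in \cite[Lemma 8]{GadYan}.

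The contributions of this paper are the following:
\begin{enumerate}
\item We prove both cases of the LSB from one inequality, with no distance drop lemma and no iteration.
\item The proof applies to every finite modular lattice and to every $w$ of the prescribed height. In particular, it gives the extension to non-geometric modular lattices suggested at the end of \cite{PaiRajan}. It also permits $\lfloor (d-1)/2\rfloor$ in place of $\lfloor (d-2)/2\rfloor$.
\item It is asked in \cite{PaiRajan} whether the LSB can be achieved. We show that the modular case of the bound is a strict inequality whenever $d\geq 2$.
\end{enumerate}

Section \ref{sec_lat} recalls the height function of a modular lattice, and Section \ref{sec_sch} recalls lattice schemes. The proof of the bound is in Section \ref{sec_main}, followed by the question of equality and the applications to binary codes and subspace codes.

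{\it Notations:} The number of elements of a set $X$ is written $|X|$. The field with $q$ elements is $\mathbb{F}_q$, and ${n \brack k}_q$ counts the $k$-dimensional subspaces of $\mathbb{F}_q^n$. As in \cite{PaiRajan}, lattices are finite. The least and the greatest elements of a lattice are $O$ and $I$, and $[u,v]$ is the interval $\{x : u\leq x\leq v\}$.

\section{Preliminaries on Lattices}
\label{sec_lat}

Everything in this section is classical and can be found in \cite{Birkhoff}.

\begin{definition}
A \emph{lattice} is a partially ordered set in which any two elements $a,b$ have a least upper bound $a\vee b$ and a greatest lower bound $a\wedge b$. It is \emph{modular} if $a\vee(b\wedge c)=(a\vee b)\wedge c$ whenever $a\leq c$. It is \emph{distributive} if $(a\vee b)\wedge c=(a\wedge c)\vee(b\wedge c)$ for all $a,b,c$.
\end{definition}

Taking $a\leq c$ in the distributive law gives the modular law.

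\begin{definition}
A chain $x_0<x_1<\cdots<x_k$ has \emph{length} $k$. The \emph{height} $h(x)$ is the greatest length of a chain from $O$ to $x$.
\end{definition}

Thus $x<y$ implies $h(x)<h(y)$, and a longest chain from $O$ to $x$ contains an element of each of the heights $0,1,\ldots,h(x)$. A modular lattice is \emph{geometric} if each of its elements is a join of elements of height one. We will not need this property.

The only fact about modular lattices that we use is the analogue of the dimension formula for subspaces. It underlies the definition of the coding metric, and the proof in \cite{PaiRajan} relies on it as well. We include a standard argument only to keep the paper self-contained.

\begin{theorem}[{\cite[p.~41, Theorem 16]{Birkhoff}}]
For all elements $x,y$ of a finite modular lattice,
\begin{equation}
\label{eqn_val}
h(x)-h(x\wedge y)=h(x\vee y)-h(y).
\end{equation}
\end{theorem}
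\begin{IEEEproof}
Let $\ell$ be the greatest length of a chain in $[y,x\vee y]$. If $s\leq t$ have the same meet with $y$ and the same join with $y$, then $s=s\vee(y\wedge t)=(s\vee y)\wedge t=t$. So each step of a chain from $O$ to $x$ strictly increases the meet with $y$ or the join with $y$, whence $h(x)\leq h(x\wedge y)+\ell$. On the other hand, the order preserving map $z\mapsto x\wedge z$ from $[y,x\vee y]$ to $[x\wedge y,x]$ is one-one, since $y\vee(x\wedge z)=(y\vee x)\wedge z=z$. Hence $h(x)\geq h(x\wedge y)+\ell$.

Thus $h(x)-h(x\wedge y)=\ell$. Replacing $x$ by $x\vee y$ leaves $\ell$ unchanged and gives $h(x\vee y)-h(y)=\ell$.
\end{IEEEproof}

\section{Lattice Schemes}
\label{sec_sch}

From now on, $L$ is a finite modular lattice and $n=h(I)$. The \emph{distance} between $a,b\in L$ is
\begin{equation}
\label{eqn_dist}
d_h(a,b):=h(a\vee b)-h(a\wedge b)=h(a)+h(b)-2h(a\wedge b),
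\end{equation}
where the two expressions agree by (\ref{eqn_val}). It is a metric \cite[p.~230, Theorem 1]{Birkhoff}, although we will not use the triangle inequality.

\begin{definition}[\cite{PaiRajan}]
A \emph{lattice scheme} is a subset $C$ of $L$. If $|C|\geq 2$, its \emph{minimum distance} $d$ is the least value of $d_h(a,b)$ over distinct $a,b\in C$.
\end{definition}

Distinct elements satisfy $a\wedge b<a\vee b$, and so $1\leq d\leq n$.

\begin{example}
\label{ex_binary}
The subsets of $\{1,\ldots,n\}$ form a distributive lattice with $h(A)=|A|$. When binary vectors are identified with their supports, $d_h(A,B)=|A\cup B|-|A\cap B|$ is the Hamming distance. The schemes in this lattice are the binary codes of length $n$.
\end{example}

\begin{example}
\label{ex_subspace}
The subspaces of $\mathbb{F}_q^n$ form a modular lattice with $h(A)=\dim A$. Here $d_h(A,B)=\dim(A+B)-\dim(A\cap B)$ is the subspace distance of \cite{KoeKschi}, and the schemes are the subspace codes.
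\end{example}

\section{Singleton Bound}
\label{sec_main}

We now prove the bound. The scheme is punctured a single time, by an element $w$ which already has the final height.

\begin{theorem}[Lattice Singleton Bound]
\label{thm_LSB}
Let $C$ be a scheme with minimum distance $d$ in a finite modular lattice $L$ with $h(I)=n$, and let $w$ be any element of height $n-\alpha$. Suppose that
\begin{enumerate}
\item $L$ is distributive and $\alpha<d$, or
\item $2\alpha<d$.
\end{enumerate}
Then the map $x\mapsto x\wedge w$ is one-one on $C$, and therefore
\[
|C|\leq |[O,w]|.
\]
\end{theorem}
\begin{IEEEproof}
Let $a,b\in C$ with $a\wedge w=b\wedge w=m$. Then $m\leq a\wedge b$. So, by (\ref{eqn_val}), every $x\in L$ with $x\wedge w=m$ satisfies
\begin{equation}
\label{eqn_key}
h(x)-h(a\wedge b)\;\leq\; h(x)-h(x\wedge w)\;=\;h(x\vee w)-h(w)\;\leq\;\alpha .
\end{equation}
In case 1), we have $(a\vee b)\wedge w=m\vee m=m$, and (\ref{eqn_key}) for $x=a\vee b$ reads $d_h(a,b)\leq\alpha$. In case 2), adding (\ref{eqn_key}) for $x=a$ and $x=b$ gives $d_h(a,b)\leq 2\alpha$ by (\ref{eqn_dist}). In either case $d_h(a,b)<d$, so $a=b$.
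\end{IEEEproof}

Since $L$ has elements of every height from $0$ to $n$, we may take $\alpha=d-1$ in case 1) and $\alpha=\lfloor (d-2)/2\rfloor$ in case 2). For geometric $L$, this is exactly \cite[Theorem 6]{PaiRajan}. (When $d=1$, the latter constant is negative and has to be read as $0$.)

\begin{remark}
Case 2) allows $\alpha=\lfloor (d-1)/2\rfloor$, which is better than the constant stated in \cite[Theorem 6]{PaiRajan} when $d$ is odd. This value is implicit in the count of puncturing steps in that paper, and the iterative argument can also be adapted to non-geometric modular lattices. The main gain here is in the simplicity of the proof.
\end{remark}

The proof shows where the factor of two comes from. In a distributive lattice, $a\vee b$ is punctured to the same element as $a$ and $b$, so one use of (\ref{eqn_key}) suffices. In a general modular lattice this can fail, and (\ref{eqn_key}) is used twice. The loss does occur, as the next example shows.

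\begin{example}
Let $L=M_3$ be the lattice of subspaces of $\mathbb{F}_2^2$. Let $C$ consist of its three one-dimensional subspaces, and let $w$ be one of them. Then $d=2$ and $\alpha=1$, but $|C|=3>2=|[O,w]|$. Hence distributivity cannot be omitted from case 1), and the condition in case 2) cannot be relaxed to $2\alpha\leq d$.
\end{example}

Next, we consider equality. The bound in case 1) is attained in every finite distributive lattice with $n\geq 1$: take $C=\{O,I\}$, so that $d=n$, and take $w$ of height one. Case 2) behaves differently.

\begin{proposition}
In case 2) of Theorem \ref{thm_LSB}, if $d\geq 2$, then $|C|<|[O,w]|$.
\end{proposition}
\begin{IEEEproof}
We have $\alpha+1\leq\max\{1,2\alpha\}<d\leq n$. In particular $h(w)>0$, so there is an element $u<w$ of height $n-\alpha-1$. Suppose that $|C|=|[O,w]|$. Then the one-one map $x\mapsto x\wedge w$ takes $C$ onto $[O,w]$, and there are distinct $a,b\in C$ with $a\wedge w=w$ and $b\wedge w=u$. Now $u\leq a\wedge b$, so $d_h(a,b)\leq n-h(u)=\alpha+1<d$. This is a contradiction.
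\end{IEEEproof}

Finally, we recover the two applications given in \cite{PaiRajan}.

\begin{corollary}
A binary code $C$ of length $n$ and minimum Hamming distance $d$ satisfies $|C|\leq 2^{n-d+1}$.
\end{corollary}
\begin{IEEEproof}
Apply case 1) of Theorem \ref{thm_LSB} to Example \ref{ex_binary}, with $w$ a set of size $n-d+1$. The interval $[O,w]$ consists of the subsets of $w$.
\end{IEEEproof}

\begin{corollary}
Let $C$ be a set of subspaces of $\mathbb{F}_q^n$ with minimum subspace distance $d$, and let $\alpha=\lfloor (d-1)/2\rfloor$. Then
\[
|C|\leq\sum_{k=0}^{n-\alpha}{n-\alpha \brack k}_q .
\]
\end{corollary}
\begin{IEEEproof}
Apply case 2) of Theorem \ref{thm_LSB} to Example \ref{ex_subspace}, with $w$ a subspace of dimension $n-\alpha$. The sum counts the subspaces of $w$.
\end{IEEEproof}

\section{Conclusion}

We obtained the Lattice Singleton Bound for all finite modular lattices from the single inequality (\ref{eqn_key}). It is used once in the distributive case and twice in the modular case, which accounts for the difference between the two constants. We also showed that the modular case is never attained for $d\geq 2$. We have not determined how far it is from the size of an optimal scheme in a general finite modular lattice.

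\end{document}
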